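# On the statistical value of persistence in Noise-Contrastive Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking and conditional noise-contrastive estimation (NCE) are instances of contrastive divergence, so their Markov chains can either be restarted at the data or kept persistent. We ask which choice is more accurate at equal cost, and whether either is optimal. For well-specified exponential families with bounded statistics, trained with $m$ kernel steps per observation, we show that persistence never lowers the asymptotic variance when $m\le 3$. The constant three is sharp. We then derive the exact information bound for every $m$, over a class of algorithms that includes restarted, persistent and multi-step NCE. Ordinary NCE attains the bound at $m=1$. For larger $m$, it can lose a factor $(m+1)^2/(4m)$, while persistent NCE can lose an unbounded factor. A new estimator, discounted NCE, attains the bound for every $m$ without any mixing assumption.

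## 1 Introduction

The likelihood of an unnormalised model contains an integral that usually cannot be computed. Training methods therefore rely on simulation, and their accuracy depends on the amount of simulation as well as on the amount of data.

Contrastive divergence (CD) simulates short Markov chains started at the data (Hinton, 2002). Persistent CD lets the chains continue across parameter updates (Younes, 1988; Tieleman, 2008). Ranking NCE (RNCE; Jozefowicz et al., 2016) and conditional NCE (CNCE; Ceylan and Gutmann, 2018) instead train the model to recognise a data point among noise samples. Olmin et al. (2024) showed that both are CD with particular kernels. They used this to introduce persistent NCE, and reported improvements over CNCE in a small-sample experiment.

This raises a question. *Given $m$ kernel steps per observation, when is persistence worthwhile, and what is the best use of those steps?* We answer it by:

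- proving an identity for the difference between the covariances of persistent and restarted NCE, which shows that persistence cannot help until $m=4$;
- deriving an information bound for every $m$, and constructing an estimator that attains it.

Earlier theory mostly treats one method at a time. Ma and Collins (2018) prove asymptotic normality of RNCE, and Ryu et al. (2025) give finite-sample rates for CNCE. Berglund and Raiko (2013) observe empirically that persistent gradient estimates are noisy. Riou-Durand and Chopin (2018) do compare two methods, showing that binary NCE dominates Monte Carlo maximum likelihood, but their comparison requires independent noise samples.

The nearest result is that of Glaser et al. (2024). Under a restricted spectral gap condition, they show that averaged online CD comes within a factor four of the Cramér–Rao bound, using order $\log N$ steps for each of $N$ observations. They allow more general kernels and unbounded statistics. For NCE kernels, we determine the optimal covariance at every fixed budget. With a spectral gap, a budget independent of $N$ brings it within any factor $1+\varepsilon$ of the Cramér–Rao bound.

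We use several established ideas. Treating the base measure as unknown to obtain limits for Monte Carlo methods is due to Kong et al. (2003), and Greenwood and Wefelmeyer (1995) give information bounds for Markov chain averages. Our estimator uses a time-invariance estimating equation (Baddeley, 2000). Coeurjolly et al. (2016) optimise the test function in such equations for point processes. To our knowledge, the threshold of three, the fixed-budget bound and its attainment are new.

## 2 Background

Consider the model
$$p_\theta(x)\propto\tilde p_\theta(x)=h(x)\exp(\theta^\top T(x)),\qquad x\in\mathcal X\subseteq\mathbb R^D,$$
where $h>0$ is integrable and $T:\mathcal X\to\mathbb R^d$ is bounded and measurable. The data $x^1,\dots,x^N$ are i.i.d. from $p=p_{\theta^*}$, with $\theta^*$ in the interior of a compact convex set $\Theta$. For vector-valued functions we write $\langle\phi,\psi\rangle=\mathbb E_p[\phi\psi^\top]$. The score is $s=T-\mathbb E_pT$, and the Fisher information is $F=\langle s,s\rangle$.

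### 2.1 NCE kernels

Let $q(x_{1:J}\mid x_0)$ be a noise density, symmetric in $x_{1:J}$ and independent of $\theta$. A *call* at $x_0$ draws $x_{1:J}$ and returns $S=(x_0,\dots,x_J)$. Define
$$w_{\theta,j}(S)=\frac{\tilde p_\theta(x_j)q(x_{-j}\mid x_j)}{\sum_{i=0}^J\tilde p_\theta(x_i)q(x_{-i}\mid x_i)},\qquad W_\theta\phi(S)=\sum_{j=0}^Jw_{\theta,j}(S)\phi(x_j).\tag{1}$$
The criterion $-\log w_{\theta,0}(S)$ is RNCE when the noise is i.i.d., and CNCE when $J=1$. Its gradient is $W_\theta T(S)-T(x_0)$.

The associated kernel $K_\theta$ makes a call and moves to $x_j$ with probability $w_{\theta,j}$. Thus $K_\theta\phi(x)=\mathbb E[W_\theta\phi(S)\mid x_0=x]$. We drop the subscript at $\theta^*$, set $\Lambda=1-K$, and write $\operatorname{Cov}_w$ for covariance under the weights.

**Lemma 2.1 (Kernel identities).** *The kernel $K_\theta$ leaves $p_\theta$ invariant. The operator $K$ is self-adjoint on $L^2(p)$, with spectrum in $[0,1]$. For a call at $x_0\sim p$ and bounded $\phi,\psi$,*
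$$\mathbb E[W\phi\,W\psi^\top]=\langle\phi,K\psi\rangle,\quad \mathbb E\operatorname{Cov}_w(\phi,\psi)=\langle\phi,\Lambda\psi\rangle,\quad \mathbb E\operatorname{Cov}(W\phi\mid x_0)=\langle\phi,K\Lambda\phi\rangle.$$

These are the familiar properties of a data augmentation kernel (Liu et al., 1994). We verify them in Appendix A.1.

Throughout, we assume that the expected NCE Hessian
$$A=\langle s,\Lambda s\rangle$$
is positive definite. In statements involving persistent NCE, we also assume the Doeblin condition $K^{k_0}(x,\cdot)\ge\epsilon_0\,p$ for all $x$, for some $k_0$ and $\epsilon_0>0$. This holds for RNCE with $p/q$ bounded, and for any irreducible $K$ on a finite space. Under it, $\Lambda^{-1}=\sum_{k\ge0}K^k$ is defined on bounded mean-zero functions.

### 2.2 Restarted and persistent NCE

We cycle through the data for $E$ epochs, giving $n=EN$ iterations. Iteration $t$ uses one observation $x^{(t)}$ and $R$ calls:
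$$\theta_t=\operatorname{Proj}_\Theta\Big[\theta_{t-1}-\eta\Big(\frac1R\sum_{l=1}^RW_{\theta_{t-1}}T(S_{t,l})-T(x^{(t)})\Big)\Big].\tag{2}$$

*Restarted NCE*, the ordinary method, makes every call at $x^{(t)}$. *Persistent NCE* keeps $R$ chains, initialised arbitrarily. It makes call $l$ at $y_{t-1,l}$ and selects $y_{t,l}$ from $S_{t,l}$ using the weights at $\theta_{t-1}$. In CNCE, $R$ is the number of negative samples per data point.

Both methods spend
$$m=ER$$
calls per observation. We hold $E$ and $R$ fixed as $N\to\infty$. We take $\eta=N^{-3/4}$ and report the average $\bar\theta$ of $\theta_b,\dots,\theta_{n-1}$, where $b=\lceil N^{7/8}\rceil$.

## 3 Comparing persistent and restarted NCE

We first find the limiting covariances, allowing for the reuse of data across epochs.

**Proposition 3.1 (Asymptotic covariances).** *For each method, $\sqrt N(\bar\theta-\theta^*)$ converges in distribution to a centred Gaussian. The covariances are*
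$$V_{\rm res}(m)=A^{-1}\Big\langle s,\Big(\Lambda^2+\frac{K\Lambda}{m}\Big)s\Big\rangle A^{-1},$$
$$V_{\rm per}(m)=F^{-1}+\frac1mF^{-1}\big\langle s,K(1+K)\Lambda^{-1}s\big\rangle F^{-1}.$$

The proof is in Appendices A.2 and A.3.

As $m$ grows, persistent NCE approaches the Cramér–Rao bound $F^{-1}$, whereas restarted NCE generally does not. The budget at which persistence overtakes restarting depends on the problem, but it has a universal lower bound.

**Proposition 3.2 (Persistence needs four calls).** *Let $u=F^{-1}s$, $v=A^{-1}s$ and $r=\Lambda v-u$. Then*
$$m\big(V_{\rm per}(m)-V_{\rm res}(m)\big)=\big\langle r,(2\Lambda^{-1}-m+1)r\big\rangle+\big\langle v-u,\Lambda(v-u)\big\rangle.\tag{3}$$
*Hence $V_{\rm res}(m)\preceq V_{\rm per}(m)$ whenever $m\le1+2/\|\Lambda\|$, and in particular whenever $m\le3$. There is a CNCE problem on four states with $V_{\rm per}(m)<V_{\rm res}(m)$ for every $m\ge4$.*

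The proof is in Appendix A.4, and the four-state problem is given in Section 6.1.

With one call per iteration, persistence therefore cannot pay off in three epochs or fewer. The function $r$ is the difference between the influence functions of NCE with unlimited calls and of maximum likelihood. Persistence removes the resulting variance $\langle r,r\rangle$, but pays in Monte Carlo error along the same function.

If $r=0$, persistence never helps. This happens for RNCE with $q=p$, the idealised noise recommended by Olmin et al. (2024) evaluated at the true parameter. There $\Lambda s=\frac J{J+1}s$.

At larger budgets, part of the budget is still better spent on restarts.

**Corollary 3.3 (Improving persistent NCE).** *For $m\ge3$, run restarted NCE with budget $2$ and persistent NCE with budget $m-2$, independently given the data. Average their outputs with weights $2/m$ and $1-2/m$. The asymptotic covariance is*
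$$V_{\rm per}(m)-\frac4{m^2}\big(V_{\rm per}(2)-V_{\rm res}(2)\big)\preceq V_{\rm per}(m),$$
*with equality only if $Ks=0$.*

Appendix A.4 contains the proof. It also treats the variant of (2) that evaluates $T$ at the selected point instead of using $W_\theta T$. For that variant, (3) holds without its last term. Restarting thus also dominates for $m\le3$ in classical CD with these kernels. This includes random-scan Gibbs sampling of binary variables, which is the CNCE kernel for single-flip noise.

## 4 The information in $m$ kernel steps

We now ask how well any comparable algorithm can do.

### 4.1 A lower bound

Some restriction is necessary, since an algorithm that can integrate $h$ can compute the maximum likelihood estimate. We allow the operations that NCE itself uses.

A *black-box estimator with budget $m$* knows $T$ and the data. It makes a deterministic number $mN+o(N)$ of calls, at sites $z_1,z_2,\dots$ that may depend on the past and on internal randomness. For each returned $S$, it may evaluate the weights (1) at any $\theta$. It has unlimited computation, but no other access to $h$ or $q$. We call it *balanced* if
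$$\frac1N\sum_t\phi(z_t)\to m\,\mathbb E_p\phi\quad\text{in probability, for every bounded measurable }\phi.\tag{4}$$

Restarted NCE is balanced by the law of large numbers, and persistent NCE by Appendix A.3. The multi-step and Metropolis–Hastings variants of Olmin et al. (2024), with fixed-length chains started at the data, are balanced whenever their iterates converge to $\theta^*$. Indeed, their chains can then be coupled to chains run at $\theta^*$ so that all but $o_P(N)$ agree.

Set $\Omega=1+(m-1)\Lambda$, and define
$$f=\Omega^{-1}s=\frac1m\sum_{k\ge0}\Big(1-\frac1m\Big)^kK^ks,\qquad I_m=\Big\langle s,\frac{m\Lambda}{1+(m-1)\Lambda}\,s\Big\rangle.\tag{5}$$
The function $f$ is bounded, and $A\preceq I_m\preceq F$.

We use $f$ to construct nearby problems. For $\tau\in\mathbb R^d$, put $c_\tau(x)=\mathbb E[e^{-\tau^\top Wf(S)}\mid x_0=x]$. Problem $\tau$ has true parameter $\theta^*+\tau$, with base density and noise
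$$h_\tau=h\,c_\tau,\qquad q_\tau(x_{1:J}\mid x_0)=q(x_{1:J}\mid x_0)\frac{e^{-\tau^\top Wf(S)}}{c_\tau(x_0)}.\tag{6}$$
Problem $0$ is the original one. Since $Wf$ is symmetric in all $J+1$ points, the new factors cancel in (1). *All these problems have the same weights at every $\theta$.* A black-box estimator can distinguish them only through the distribution of its data and noise.

**Proposition 4.1 (Information bound).** *Let $\rho:\mathbb R^d\to[0,\infty)$ be continuous, with symmetric convex sublevel sets. Every black-box estimator $\hat\theta$ with budget $m$ that is balanced at $\tau=0$ satisfies*
$$\lim_{c\to\infty}\liminf_{N\to\infty}\sup_{|\tau|\le c/\sqrt N}\mathbb E_\tau\,\rho\big(\sqrt N(\hat\theta-\theta^*-\tau)\big)\ge\mathbb E\rho(Z),\qquad Z\sim\mathcal N(0,I_m^{-1}).\tag{7}$$

The proof is in Appendix A.5.

### 4.2 Discounted NCE

Up to a constant, $f(x)$ is the expected value of $T$ after a geometric number of kernel steps from $x$, with mean $m-1$. To attain the bound, we replace $T$ by $f$ in the NCE gradient while keeping the original weights. Since $f$ is unknown, we estimate it from a vanishing fraction of the data.

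**Algorithm 1 (Discounted NCE).**

1. Hold out $N_0=\lceil N^{1/4}\rceil$ observations. Run restarted NCE on them to obtain $\tilde\theta$.
2. From each held-out point, run $N_0$ independent $K_{\tilde\theta}$-chains $y_0,\dots,y_{N_0}$. Let $\hat f$ at that point be the average of $m^{-1}\sum_{k=0}^{N_0}(1-1/m)^kT(y_k)$ over these chains. Extend $\hat f$ to $\mathcal X$ by the nearest-neighbour rule, breaking ties by index.
3. Run restarted NCE with budget $m$ on the remaining data. Keep its output $\bar\theta$ and the calls $S^i_1,\dots,S^i_m$ made at each $x^i$.
4. Using these remaining data, form
$$\Psi(\theta)=\frac1{N-N_0}\sum_i\Big(\frac1m\sum_{l=1}^mW_\theta\hat f(S^i_l)-\hat f(x^i)\Big).$$
Return $\hat\theta=\bar\theta-[\partial_\theta\Psi(\bar\theta)]^{-1}\Psi(\bar\theta)$, or $\bar\theta$ if the matrix is singular.

This is a balanced black-box estimator that uses $mN+O(N^{3/4})$ calls.

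**Proposition 4.2 (Discounted NCE is efficient).** *Under every sequence of problems $\tau_N=O(N^{-1/2})$, Algorithm 1 satisfies*
$$\sqrt N(\hat\theta-\theta^*-\tau_N)\Rightarrow\mathcal N(0,I_m^{-1}).$$
*It therefore attains equality in (7) for bounded $\rho$. When $m=1$, restarted NCE has the same property.*

The proof is in Appendix A.6. It uses no mixing assumption and no convergence rate for $\hat f$. Any uniformly bounded, $L^2(p)$-consistent regression on the held-out chains could replace the nearest-neighbour rule.

## 5 Insights from the information bound

At $m=1$, no balanced black-box method improves on ordinary NCE in the sense of (7). This rules out gains from persistence, from other acceptance probabilities, and from running longer chains on a subset of the data. At larger budgets, the bound measures what each method loses.

**Proposition 5.1 (Cost of restarting and of persisting).** *For every $m$,*
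$$I_m^{-1}\preceq V_{\rm res}(m)\preceq\frac{(m+1)^2}{4m}I_m^{-1},\qquad V_{\rm per}(m)\succeq I_m^{-1}+\frac1m\langle Ku,\Lambda^{-1}Ku\rangle.$$
*For every $m$, there is also a sequence of scalar CNCE problems along which $I_mV_{\rm res}(m)\to(m+1)^2/(4m)$ and $I_mV_{\rm per}(m)\to\infty$.*

The proof is in Appendix A.7, and the sequence is given in Section 6.2. In particular, persistent NCE is inefficient at every budget unless $Ks=0$.

The bound also tells us how many calls suffice. If $\Lambda\succeq\gamma>0$ on mean-zero functions, then (5) gives
$$I_m^{-1}\preceq\Big(1+\frac{1-\gamma}{m\gamma}\Big)F^{-1}.$$
Discounted NCE is then within a factor $1+\varepsilon$ of maximum likelihood once $m\ge1/(\varepsilon\gamma)$.

## 6 Examples

Take $\mathcal X=\{-1,1\}^D$, $h=1$, $\theta^*=0$ and $T(\sigma)=\sum_i\sqrt{a_i}\,\sigma_i$. Use CNCE with noise that flips coordinate $i$ independently with probability $\lambda_i$. Both weights equal $1/2$ at $\theta^*$, so $\Lambda\sigma_i=\lambda_i\sigma_i$. Consequently,
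$$\langle s,\varphi(\Lambda)s\rangle=\sum_ia_i\varphi(\lambda_i)$$
for any function $\varphi$. All the kernels below are irreducible.

### 6.1 Sharpness of the threshold

For $a=(9/10,1/10)$ and $\lambda=(1,4/5)$,
$$V_{\rm per}(4)=\frac{403}{400}<\frac{2420}{2401}=V_{\rm res}(4).$$
The right-hand side of (3) is non-increasing in $m$, so persistence also wins at every larger budget.

### 6.2 Large losses

Take $a=(\varepsilon,1,1)$ and $\lambda=(1,\varepsilon,\varepsilon^2)$. As $\varepsilon\to0$ with $m$ fixed,
$$I_m^{-1}\sim\frac1{(m+1)\varepsilon},\qquad V_{\rm res}(m)\sim\frac{m+1}{4m\varepsilon},\qquad V_{\rm per}(m)\sim\frac1{2m\varepsilon^2}.$$
These give the limits in Proposition 5.1.

If the third coordinate is removed, the first two expressions are unchanged and $V_{\rm per}(m)\sim2/(m\varepsilon)$. Then $V_{\rm res}/V_{\rm per}\to(m+1)/8$. Persistence can therefore gain a factor of order $m$, which is the largest order that Proposition 5.1 allows.

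## 7 Conclusion

Persistence needs at least four kernel steps per observation to improve on restarting. The information available from $m$ steps is $I_m$, and discounted NCE extracts all of it.

These results concern averaged estimates in well-specified models as $N\to\infty$. They do not conflict with the gains reported by Olmin et al. (2024), whose main persistence experiment has $m=250$ and $N=200$. The lower bound does not cover methods that violate (4) by concentrating calls on selected regions. Nor does it cover methods that use further knowledge of $h$ or $q$, for example by pooling noise samples known to be independent.

## A Theoretical derivations

Positive constants $C,c$ may change from line to line and do not depend on $N$. We write $L=\log N$.

Direct differentiation gives $\partial_\theta W_\theta\phi=\operatorname{Cov}_{w_\theta}(\phi,T)$. Since $T$ is bounded, each $\theta$-derivative of $W_\theta\phi$ is bounded by $C\|\phi\|_\infty$. Also, $w_{\theta,j}\ge c\,w_j$ on $\Theta$.

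We use the following form of the martingale central limit theorem. Suppose that $O(N)$ uniformly bounded martingale differences have conditional covariances summing to $N\Sigma+o_P(N)$, with $\Sigma$ deterministic. Then their sum divided by $\sqrt N$ converges to $\mathcal N(0,\Sigma)$.

### A.1 Proof of Lemma 2.1

Put $\pi_j(S)=p_\theta(x_j)q(x_{-j}\mid x_j)$. A call at $x_0\sim p_\theta$ has density $\pi_0$. For bounded symmetric $G$, relabelling the points gives
$$\int\pi_0\,\phi(x_0)G=\frac1{J+1}\int\sum_j\pi_j\phi(x_j)G=\frac1{J+1}\int\Big(\sum_j\pi_j\Big)W_\theta\phi\,G=\int\pi_0\,W_\theta\phi\,G.$$

Taking $G=1$ proves invariance. Taking $\theta=\theta^*$ and $G=W\psi^\top$ gives the first identity, so $K$ is self-adjoint and positive. It is a contraction by Jensen's inequality. The remaining two expectations equal $\langle\phi,\psi\rangle-\langle\phi,K\psi\rangle$ and $\langle\phi,K\phi\rangle-\langle K\phi,K\phi\rangle$, respectively. ∎

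### A.2 An averaging lemma

The following deterministic version of the argument of Polyak and Juditsky (1992) accommodates both data reuse and Markov noise.

**Lemma A.1.** *Let $g$ be twice continuously differentiable, with $g(\theta^*)=0$ and symmetric Jacobian $\succeq\mu>0$ on $\Theta$. Let $H$ be the Jacobian at $\theta^*$. Suppose that*
$$\theta_t=\operatorname{Proj}_\Theta[\theta_{t-1}-\eta(g(\theta_{t-1})+\xi_t)],\qquad|\xi_t|\le C,$$
*and that every interval $B$ of at most $1/\eta$ iterations satisfies*
$$\Big|\sum_{t\in B}\xi_t\Big|\le CL\sqrt{|B|}.\tag{8}$$
*Then $\max_{b\le t\le n}|\theta_t-\theta^*|=O(L\sqrt\eta)$, and*
$$\bar\theta-\theta^*=-\frac{H^{-1}}{n-b}\sum_{t=b+1}^n\xi_t+o(N^{-1/2}).$$

*Proof.* Let $e_t=\theta_t-\theta^*$. Projection is non-expansive, so $|e_t-e_{t-1}|\le C\eta$ and
$$|e_t|^2\le(1-2\mu\eta)|e_{t-1}|^2-2\eta e_{t-1}^\top\xi_t+C\eta^2.$$
Sum over $\ell=\lfloor\eta^{-1/2}\rfloor$ steps, during which $e_t$ moves by at most $C\eta\ell$. By (8),
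$$|e_{a+\ell}|^2\le(1-2\mu\eta\ell)|e_a|^2+C\eta\ell\big(\eta\ell+L/\sqrt\ell\big).$$
The last bracket tends to zero and $\eta b\to\infty$. Hence $\max_{t\ge t_0}|e_t|\to0$, where $t_0=\lceil b/2\rceil$. For large $N$, the projection is therefore inactive after $t_0$, and
$$e_t=(1-\eta H)e_{t-1}-\eta\xi_t+\eta\delta_t,\qquad|\delta_t|\le C|e_{t-1}|^2\le\tfrac\mu2|e_{t-1}|.\tag{9}$$

Set $\zeta_t=-\eta\sum_{k=t_0+1}^t(1-\eta H)^{t-k}\xi_k$. By (8), any $j$ consecutive noise terms have a sum of norm at most $CL\eta^{-1/2}(1+\eta j)$. Summation by parts, with $\|(1-\eta H)^j\|\le e^{-\mu\eta j}$, gives $|\zeta_t|\le CL\sqrt\eta$. From (9),
$$|e_t-\zeta_t|\le(1-\mu\eta/2)|e_{t-1}-\zeta_{t-1}|+(\mu\eta/2)|\zeta_{t-1}|.$$
Thus $|e_t|\le Ce^{-cN^{1/8}}+CL\sqrt\eta$ for $t\ge b$, which is the first claim.

Summing (9) now gives
$$H\sum_{t=b}^{n-1}e_t=-\sum_{t=b+1}^n\xi_t+O(nL^2\eta+L/\sqrt\eta).$$
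The remainder is $o(\sqrt N)$. ∎

### A.3 Proof of Proposition 3.1

**Restarted NCE.** The mean gradient is $g(\theta)=\mathbb E_p[K_\theta T-T]$, which vanishes at $\theta^*$. Its Jacobian is
$$\tfrac12\,\mathbb E\sum_{i,j}w_{\theta,i}w_{\theta,j}(T(x_i)-T(x_j))(T(x_i)-T(x_j))^\top\succeq cA,$$
and $H=A$ by Lemma 2.1. Define
$$\xi_t(\theta)=\frac1R\sum_lW_\theta T(S_{t,l})-T(x^{(t)})-g(\theta),$$
so that the noise in Lemma A.1 is $\xi_t(\theta_{t-1})$.

The calls do not depend on the iterates. Any $N$ consecutive functions $\xi_t(\cdot)$ are therefore i.i.d. and centred, with bounded derivatives. Apply Hoeffding's inequality and a union bound over all intervals and a $1/N$-net of $\Theta$. With probability tending to one,
$$\sup_{\theta\in\Theta}\Big(\Big|\sum_{t\in B}\xi_t(\theta)\Big|+\Big\|\sum_{t\in B}\partial_\theta\xi_t(\theta)\Big\|\Big)\le CL\sqrt{|B|}\quad\text{for all intervals with }|B|\le N.\tag{10}$$
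Work on this event. For $B=\{a+1,\dots,a+\ell\}$ with $\ell\le N$,
$$\Big|\sum_{t\in B}[\xi_t(\theta_{t-1})-\xi_t(\theta_a)]\Big|=\Big|\sum_{k\in B}\ \sum_{t\in B,\,t>k}[\xi_t(\theta_k)-\xi_t(\theta_{k-1})]\Big|\le CL\eta\ell^{3/2}.\tag{11}$$
Equations (10) and (11) imply (8), so Lemma A.1 applies.

Split the iterations after $b$ into $O(N\sqrt\eta)$ blocks of length $\ell\le\eta^{-1/2}$. By (10), (11) and the first claim of the lemma, replacing $\xi_t(\theta_{t-1})$ by $\xi_t(\theta^*)$ changes each block sum by at most
$$CL\eta\ell^{3/2}+CL^2\sqrt{\eta\ell}\le CL^2\eta^{1/4}.$$
The total change is $O(L^2N^{7/16})=o(\sqrt N)$. By (10), the first $b$ terms $\xi_t(\theta^*)$ also sum to $o(\sqrt N)$. Grouping the calls by observation gives
$$\sqrt N(\bar\theta-\theta^*)=\frac{A^{-1}}{\sqrt N}\sum_{i=1}^N\Big(s(x^i)-\frac1m\sum_{l=1}^mWs(S_l^i)\Big)+o_P(1).\tag{12}$$
The summands are i.i.d. Their conditional mean given $x^i$ is $\Lambda s(x^i)$, and their expected conditional covariance is $\langle s,K\Lambda s\rangle/m$. The central limit theorem gives $V_{\rm res}(m)$.

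**Persistent NCE.** Take $g(\theta)=\mathbb E_{p_\theta}T-\mathbb E_pT$. Its Jacobian is $\operatorname{Cov}_{p_\theta}(T)\succeq cF$, and $H=F$. With $s_\theta=T-\mathbb E_{p_\theta}T$, the noise is
$$\xi_t=-s(x^{(t)})+\frac1R\sum_lW_\theta s_\theta(S_{t,l}),\qquad\theta=\theta_{t-1}.$$

We use the Poisson equation method (Benveniste et al., 1990). Since $K_\theta\ge cK$, the Doeblin condition holds uniformly on $\Theta$. With $P_\theta\phi=\mathbb E_{p_\theta}\phi$, the operators $(1-K_\theta+P_\theta)^{-1}$ are therefore uniformly bounded in the supremum norm. They are Lipschitz in $\theta$ by the resolvent identity. Hence $\psi_\theta=\sum_{k\ge1}K_\theta^ks_\theta$ is uniformly bounded and Lipschitz in $\theta$.

Since $\psi_\theta=K_\theta(s_\theta+\psi_\theta)$, the variables
$$M_{t,l}=W_\theta s_\theta(S_{t,l})+\psi_\theta(y_{t,l})-\psi_\theta(y_{t-1,l}),\qquad\theta=\theta_{t-1},$$
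are bounded martingale differences, conditionally on the entire data set. Over $\ell$ iterations, the $\psi$ terms telescope to $O(1+\eta\ell)$. The inequalities of Azuma and Hoeffding, with a union bound over intervals, give (8) with probability tending to one. Lemma A.1 yields
$$\sqrt NF(\bar\theta-\theta^*)=\frac1{\sqrt N}\sum_is(x^i)-\frac1{m\sqrt N}\sum_{t,l}M_{t,l}+o_P(1).\tag{13}$$

We next check that the calls are balanced. For bounded $\phi$, put $\chi_\theta=\sum_{k\ge0}K_\theta^k(\phi-P_\theta\phi)$. At $\theta=\theta_{t-1}$, the quantity $\phi(y_{t-1,l})-P_\theta\phi$ equals $\chi_\theta(y_{t-1,l})-\chi_\theta(y_{t,l})$ plus a bounded martingale difference. Its sum over $t$ is $O_P(\sqrt N+\eta N)$. Since $\theta_t\to\theta^*$ uniformly over $t\ge b$ in probability, (4) follows.

The $R$ chains move independently given the past. The conditional covariance of $M_{t,l}$ is a bounded function of $y_{t-1,l}$, uniformly Lipschitz in $\theta_{t-1}$. By (4), its average converges to its stationary value at $\theta^*$. By Lemma 2.1, with $y'$ the selected point, this value is
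$$\begin{aligned}\mathbb E\big[(Ws+\psi(y'))(Ws+\psi(y'))^\top\big]-\langle\psi,\psi\rangle&=\langle s,Ks\rangle+\langle s,K\psi\rangle+\langle\psi,Ks\rangle\\&=\langle s,K(1+K)\Lambda^{-1}s\rangle,\end{aligned}$$
where we used $\psi=K\Lambda^{-1}s$. Apply the martingale central limit theorem to (13), revealing first the observations and then the iterations. This gives $V_{\rm per}(m)$. ∎

### A.4 Proofs of Proposition 3.2 and Corollary 3.3

The definitions give $\langle u,u\rangle=\langle\Lambda v,u\rangle=F^{-1}$ and $\langle v,u\rangle=\langle v,\Lambda v\rangle=A^{-1}$. Therefore $\langle r,u\rangle=0$, and
$$\begin{aligned}\langle r,r\rangle&=\langle\Lambda v,\Lambda v\rangle-F^{-1},\\ \langle r,\Lambda^{-1}r\rangle&=\langle u,\Lambda^{-1}u\rangle-A^{-1},\\ \langle v-u,\Lambda(v-u)\rangle&=A^{-1}-2F^{-1}+\langle u,\Lambda u\rangle.\end{aligned}$$
Since $K(1+K)\Lambda^{-1}=2\Lambda^{-1}-3+\Lambda$, Proposition 3.1 becomes
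$$\begin{aligned}m(V_{\rm res}-F^{-1})&=(m-1)\langle r,r\rangle+A^{-1}-F^{-1},\\ m(V_{\rm per}-F^{-1})&=2\langle r,\Lambda^{-1}r\rangle+2A^{-1}-3F^{-1}+\langle u,\Lambda u\rangle.\end{aligned}$$
Subtraction gives (3). The ordering follows from $\langle r,\Lambda^{-1}r\rangle\succeq\langle r,r\rangle/\|\Lambda\|$ and $\|\Lambda\|\le1$. ∎

For the corollary, (12) and (13) express both scaled errors as $N^{-1/2}\sum_iu(x^i)$ plus a remainder. The restarted remainder consists of $N^{-1/2}\sum_ir(x^i)$ and call noise that is centred given the data. The persistent remainder is also centred given the data, and the two runs are conditionally independent.

Since $\langle r,u\rangle=0$, the common term and the two remainders are mutually uncorrelated. They are jointly asymptotically normal by the martingale central limit theorem. The combined covariance is therefore
$$F^{-1}+\frac4{m^2}\big(V_{\rm res}(2)-F^{-1}\big)+\frac{(m-2)^2}{m^2}\big(V_{\rm per}(m-2)-F^{-1}\big).$$
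This equals the stated expression, because $k(V_{\rm per}(k)-F^{-1})$ does not depend on $k$. By (3), equality with $V_{\rm per}(m)$ forces $A=F$. Then $\langle s,Ks\rangle=0$, so $Ks=0$. ∎

**Using the selected point.** Suppose that (2) uses $T(y')$ in place of $W_\theta T(S)$. For restarted NCE, this adds the terms $T(y')-W_\theta T(S)$, which are bounded martingale differences given all the calls. Their average conditional covariance tends to $A$, so $mV_{\rm res}$ increases by $A^{-1}$.

For persistent NCE, replace $W_\theta s_\theta(S_{t,l})$ by $s_\theta(y_{t,l})$ in $M_{t,l}$. Its stationary covariance becomes $\langle s,(2\Lambda^{-1}-1)s\rangle$, so $mV_{\rm per}$ increases by $2F^{-1}-\langle u,\Lambda u\rangle$. Together, these two changes cancel the last term of (3).

### A.5 Proof of Proposition 4.1

The weights are the same in all the problems (6). The likelihood ratio of everything the estimator sees is therefore a product of one factor per observation and one per call.

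The data density in problem $\tau$ is proportional to $p\,c_\tau e^{\tau^\top s}$. Its score at $\tau=0$ is $s-Kf=m\Lambda f$. By (6), the conditional score of a call $S_t$ at $z_t$ is $Kf(z_t)-Wf(S_t)$. Define
$$\Delta_N=\frac1{\sqrt N}\Big(\sum_im\Lambda f(x^i)+\sum_t\big(Kf(z_t)-Wf(S_t)\big)\Big).\tag{14}$$
At $\tau=0$, the summands are bounded martingale differences. By (4) and Lemma 2.1, the sum of their conditional covariances, divided by $N$, tends to
$$m^2\langle f,\Lambda^2f\rangle+m\langle f,K\Lambda f\rangle=m\langle f,\Lambda\Omega f\rangle=I_m.$$
Thus $\Delta_N\Rightarrow\mathcal N(0,I_m)$.

Because $f$ and $s$ are bounded, each log factor has uniformly bounded $\tau$-derivatives up to order three near zero. The conditional mean of its Hessian at zero is minus the conditional covariance of its score. Taylor's theorem and the martingale law of large numbers give, uniformly for bounded $a$,
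$$\log\frac{d\mathbb P_{a/\sqrt N}}{d\mathbb P_0}=a^\top\Delta_N-\tfrac12a^\top I_ma+o_P(1).\tag{15}$$

We now use the local asymptotic minimax theorem of Hájek and Le Cam (van der Vaart and Wellner, 1996, Theorem 3.11.5). It states that if (15) holds with $\Delta_N\Rightarrow\mathcal N(0,I_m)$ and $I_m\succ0$, then every estimator of $\theta^*+\tau$ satisfies (7). ∎

### A.6 Proof of Proposition 4.2

We first work at $\tau=0$. Let $f_\theta=m^{-1}\sum_{k\ge0}(1-1/m)^kK_\theta^kT$, so that $f_{\theta^*}=f+\mathbb E_pT$. The pilot estimate $\tilde\theta$ is consistent, and $\|K_\theta^kT-K^kT\|_\infty\le Ck|\theta-\theta^*|$. Hence $\|f_{\tilde\theta}-f_{\theta^*}\|_\infty=o_P(1)$.

The truncation error in step 2 vanishes. By Hoeffding's inequality and a union bound, $\hat f-f_{\tilde\theta}=o_P(1)$ uniformly over the held-out points.

For any integrable $\phi$ on $\mathbb R^D$, if $x'$ is the nearest neighbour of $x\sim p$ among $N_0$ independent draws from $p$, then $\mathbb E|\phi(x)-\phi(x')|\to0$ (Devroye et al., 1996, Lemma 5.4). Applying this to the bounded function $f_{\theta^*}$ gives
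$$\|\hat f-f_{\theta^*}\|_{L^2(p)}=o_P(1).$$

Condition on $\hat f$, which is independent of the remaining observations and their calls. For any bounded $\phi$, the variables $m^{-1}\sum_lW\phi(S_l^i)-\phi(x^i)$ are i.i.d. and centred, with second moment at most $4\|\phi\|_{L^2(p)}^2$. They vanish for constant $\phi$. Replacing $\hat f$ by $f$ therefore changes $\sqrt N\Psi(\theta^*)$ by $o_P(1)$. Moreover,
$$mf(x^i)-\sum_lWf(S_l^i)=m\Lambda f(x^i)+\sum_l\big(Kf(x^i)-Wf(S_l^i)\big).$$
The $o(N)$ held-out observations and auxiliary calls contribute $o_P(1)$ to (14). Thus
$$\sqrt N\Psi(\theta^*)=-\Delta_N/m+o_P(1).$$

By Lemma 2.1 and the law of large numbers, $\partial_\theta\Psi(\theta^*)\to\langle f,\Lambda s\rangle=I_m/m$ in probability. The second derivatives of $\Psi$ are uniformly bounded, and $\bar\theta-\theta^*=O_P(N^{-1/2})$. Expanding the Newton step gives
$$\sqrt N(\hat\theta-\theta^*)=I_m^{-1}\Delta_N+o_P(1).\tag{16}$$

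Suppose now that $\sqrt N\tau_N\to a$. By (15), the laws are contiguous, so (16) remains valid. Le Cam's third lemma gives $\Delta_N\Rightarrow\mathcal N(I_ma,I_m)$, which yields the stated limit. General sequences $\tau_N=O(N^{-1/2})$ follow by passing to subsequences.

For $m=1$, we have $f=s$ and $I_1=A$. Equation (12) is then exactly (16), so the same argument applies to restarted NCE. ∎

### A.7 Proof of Proposition 5.1

Write $mV_{\rm res}=\langle v,\Lambda\Omega v\rangle$. The matrix Cauchy–Schwarz inequality is
$$\langle\phi,\phi\rangle\succeq\langle\phi,\psi\rangle\langle\psi,\psi\rangle^{-1}\langle\psi,\phi\rangle.$$
Apply it to $\phi=(\Lambda\Omega/m)^{1/2}v$ and $\psi=(m\Lambda\Omega^{-1})^{1/2}s$. Here $\langle\phi,\psi\rangle$ is the identity and $\langle\psi,\psi\rangle=I_m$. Hence $V_{\rm res}\succeq I_m^{-1}$.

For the upper bound, we follow the proof of the matrix Kantorovich inequality (Marshall and Olkin, 1990). The spectrum of $\Omega$ lies in $[1,m]$, so $\Omega\preceq m+1-m\Omega^{-1}$. Therefore
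$$mV_{\rm res}\preceq(m+1)A^{-1}-A^{-1}I_mA^{-1}\preceq\frac{(m+1)^2}4I_m^{-1}.$$
The last inequality is $QI_mQ\succeq0$ for $Q=A^{-1}-\frac{m+1}2I_m^{-1}$.

Finally,
$$V_{\rm per}=\Big\langle u,\frac{\Omega}{m\Lambda}u\Big\rangle+\frac1m\langle Ku,\Lambda^{-1}Ku\rangle.$$
Cauchy–Schwarz with $\phi=(\Omega/(m\Lambda))^{1/2}u$ and the same $\psi$ bounds the first term below by $I_m^{-1}$. Section 6.2 establishes the two limits. ∎
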